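\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Lower bounds on pivoting operations and sequential steps\\ for Whittle's restless bandit index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ni\~no-Mora's fast-pivoting algorithm computes the Whittle index of an $n$-state PCL-indexable restless bandit by a loop of $n$ steps and $(2/3)n^3+O(n^2)$ operations. Fast matrix multiplication has since lowered the operation count to $O(n^{2.5286})$. This paper bounds both operations and steps from below, for exact deterministic computation over the reals, using only classic (non-restless) projects with any fixed discount factor. First, every \emph{pivoting algorithm} needs $\Omega(n^{5/2})$ operations. By this we mean an algorithm that ranks the states in sequence, retains between steps only numbers involving at most one unranked state, and branches only on numbers involving at most two. Arithmetic within a step is unrestricted, so the bound holds however fast matrices can be multiplied. Second, as a single reward varies, two Gittins indices can exchange places $2^{n-3}$ times, and no more. Hence any algorithm, pivoting or not, that makes polynomially many sign tests of polynomial degree per round needs $\Omega(n/\log n)$ rounds to rank the states. A decision tree with $O(n/\log n)$ such rounds exists for each rational discount factor and transition matrix of polynomial bit length.
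\end{abstract}

\section{Introduction}

Consider a \emph{project} with state space $\N=\{1,\dots,n\}$ that is either engaged (\emph{active}) or rested (\emph{passive}) in each period. Rewards and transitions depend on the state and the action, and each active period is charged a \emph{price} $\lambda$. The project is \emph{indexable} if each state $i$ has a critical price $\lambda_i^*$ such that the advantage of engaging over resting in $i$ has the sign of $\lambda_i^*-\lambda$. This is the \emph{Whittle index} \cite{whittle}. For a \emph{classic} project, which is frozen and earns nothing while rested, it is the \emph{Gittins index} \cite{gittins}.

For projects that are PCL-indexable, a sufficient condition based on partial conservation laws, Ni\~no-Mora \cite{nm20} computes the index by the parametric simplex method. After initialization, his \emph{fast-pivoting} (FP) algorithm ranks one state in each of $n$ steps, and spends $(2/3)n^3+O(n^2)$ operations in all. He regards this as hard to improve, because a linear system must be solved even when the order of the states is known. Gast, Gaujal and Khun \cite{ggk} nevertheless obtained $O(n^{2.5286})$ operations, still in $n$ steps. A linear system can be solved in $O(n^{2.372})$ operations \cite{bh,omega}. Two questions thus arise. Can pivoting be made as cheap as solving a linear system? Can the $n$ successive steps be replaced by substantially fewer?

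This paper answers both in the negative. Our first contribution is an $\Omega(n^{5/2})$ lower bound on the operation count of \emph{pivoting algorithms} (Theorem~\ref{th:ops}). These rank the states in sequence. Each number that they retain between steps may depend on the data of all ranked states but of only one unranked state, and each number on which they branch may depend on two unranked states. Tableau entries, reduced costs and basis factorizations are of this kind, and the class covers the algorithms of \cite{nm20,am,ggk}. Subtraction, division and fast matrix multiplication are all allowed, and no hardness conjecture is used. Within this class, the exponent of \cite{ggk} can therefore be lowered by at most $0.0286$, and not knowing the order of the states costs a polynomial factor.

Our second contribution is not restricted to pivoting. We construct a classic project in which two indices exchange places $2^{n-3}$ times as one reward varies, and show that this is the exact maximum (Theorem~\ref{th:rev}). It follows that ranking the states takes $\Omega(n/\log n)$ rounds if each round makes polynomially many sign tests of polynomial degree. With no bound on the degree, polynomially many real-arithmetic processors need time $\Omega(\sqrt n)$ (Theorem~\ref{th:rounds}). The order $n/\log n$ is attained by decision trees tailored to a given rational discount factor and transition matrix of polynomial bit length (Proposition~\ref{pr:rounds}).

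The lower bounds concern exact deterministic computation. They are proved on classic projects, which are PCL-indexable, and so they apply to algorithms for the general restless case.

\subsection*{Structure of the Paper}
Section~\ref{s:lit} discusses earlier work, and Section~\ref{s:rev} collects the facts on indices that we use. Section~\ref{s:ground} defines pivoting algorithms and develops the tools for the operation bound, which is proved in Section~\ref{s:ops}. Section~\ref{s:steps} treats the number of steps and relies only on Section~\ref{s:rev}. Section~\ref{s:disc} discusses the scope of the results, and Section~\ref{s:concl} summarizes them.

\section{Review of Related Literature}\label{s:lit}

The greedy computation of the Gittins index in decreasing order is due to Varaiya, Walrand and Buyukkoc \cite{vwb}, and its polyhedral form to Bertsimas and Ni\~no-Mora \cite{bnm}. Fast pivoting was introduced for classic projects in \cite{nm07} and extended to restless ones in \cite{nm20}. Akbarzadeh and Mahajan \cite{am} give a cubic algorithm for all indexable discounted projects. The subcubic algorithm of \cite{ggk} delays the tableau updates and performs them in batches, as in Sankowski's dynamic matrix inverse \cite{sank}. We know of no published superquadratic lower bound covering these algorithms.

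The closest earlier bound is conditional. Van den Brand, Nanongkai and Saranurak \cite{bns} show that delayed updating is optimal for dynamic matrix inverse with row queries, assuming their hinted matrix--vector conjectures. Alman and Vassilevska Williams \cite{avw} have since refuted those conjectures for small hints. In \cite{bns}, as in P\u{a}tra\c{s}cu's multiphase problem \cite{pat}, an adversary reveals the next query only after a batch of updates. We borrow this pattern. In our problem, however, all data are given at the outset, so we must prove that the next pivot cannot be foreseen. Our counting argument uses transcendence degree \cite[Ch.~5]{bcs}, in the spirit of Valiant's proof that generic matrices are rigid \cite{val}. The data-movement bounds of \cite{hk,bdhs} assume conventional cubic arithmetic, and do not bound the operation count of faster methods.

Regarding sequential steps, general Markov decision problems are P-complete \cite{pt}. The method of deriving unconditional parallel lower bounds from parametric instances with many breakpoints is Mulmuley's \cite{mul}. Such instances are known for linear programming \cite{murty}, and repeated folding is a familiar way to produce them \cite{tel}. What we add is a fold that can be realized by a single state of a classic project. The matching upper bound on rounds adapts the sampling method of Kane, Lovett and Moran \cite{klm}.

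\section{Review of Greedy Indexation for Classic Projects}\label{s:rev}

Fix a discount factor $\beta\in(0,1)$. A classic project is given by a stochastic matrix $\mathbf P=(p_{ij})$ and a reward vector $\mathbf r$. Its optimal values at price $\lambda$ are the unique solution of
\begin{equation}\label{eq:dp}
V_i=\max\Big\{\beta V_i,\; r_i-\lambda+\beta\sum_j p_{ij}V_j\Big\},\qquad i\in\N.
\end{equation}
The second term in the braces minus the first has the sign of $\lambda_i^*-\lambda$. Each $\lambda_i^*$ is a maximum of finitely many linear functions of $\mathbf r$, and so is continuous in $\mathbf r$ \cite{gittins}.

For an \emph{active set} $S\subseteq\N$, the reward and resource metrics $\mathbf F^S$ and $\mathbf G^S$ vanish off $S$. On $S$ they equal $(\mathbf I-\beta\mathbf P_{SS})^{-1}\mathbf r_S$ and $(\mathbf I-\beta\mathbf P_{SS})^{-1}\mathbf 1$. For $i\notin S$, the marginal metrics and the \emph{marginal productivity rate} are
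\begin{equation}\label{eq:fg}
f_i^S\triangleq r_i+\beta\sum_{l\in S}p_{il}F_l^S,\qquad
g_i^S\triangleq 1+\beta\sum_{l\in S}p_{il}G_l^S\geqslant1,\qquad
\lambda_i^S\triangleq f_i^S/g_i^S .
\end{equation}
By \eqref{eq:dp}, the set $S$ is optimal at price $\lambda$ exactly when
\begin{equation}\label{eq:opt}
F_l^S-\lambda G_l^S\geqslant0\quad(l\in S),\qquad f_i^S-\lambda g_i^S\leqslant0\quad(i\notin S).
\end{equation}
In that case $\sgn(f_i^S-\lambda g_i^S)=\sgn(\lambda_i^*-\lambda)$ for $i\notin S$.

For an ordering $\sigma=(j_1,\dots,j_n)$ of $\N$, write $S_k\triangleq\{j_1,\dots,j_k\}$. Call $\sigma$ a \emph{ranking} if $\lambda^*_{j_1}\geqslant\dots\geqslant\lambda^*_{j_n}$. This holds if, and only if,
\begin{equation}\label{eq:greedy}
j_k\ \text{maximizes}\ \lambda_i^{S_{k-1}}\ \text{over}\ i\notin S_{k-1},\qquad k=1,\dots,n.
\end{equation}
Sufficiency is the correctness of the adaptive-greedy algorithm \cite{vwb,bnm}. For necessity, note that in a ranking $S_{k-1}$ is optimal at price $\lambda^*_{j_k}$. We write $a_+\triangleq\max\{a,0\}$.

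\section{Groundwork for a Lower Bound on Pivoting Algorithms}\label{s:ground}

\subsection{Algorithms, Cost and Width}

The inputs are all $(\mathbf P,\mathbf r)$ with $\mathbf P$ positive and stochastic. An \emph{algorithm} for a given $n$ is a finite computation tree with a memory of real \emph{words}, which initially holds the $p_{ij}$ and $r_i$. It runs in $n$ \emph{steps}. Within a step it may read words, apply $+,-,\times,\div$ to values and real constants, branch on the sign of a value, and write new words. Step $k$ ends by announcing a state $j_k$. Values that were not written are then lost, but the position in the tree is kept. On every input the algorithm must avoid division by zero and announce a ranking.

The \emph{cost} of a run is its number of reads and writes; everything else is free. An ordinary program that ranks the states in sequence with at most $T$ arithmetic operations and comparisons takes this form with cost at most $3T$. Indeed, it suffices to read operands when needed and to write only those results that a later step uses.

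The \emph{variables of state $i$} are $r_i$ and the $p_{ij}$ with $j\neq i$; the entry $p_{ii}$ is determined by them. Let $\Bbbk\subset\mathbb R$ be the countable field generated by $\beta$ and the constants of the tree, and let $\K$ be the field of rational functions over $\Bbbk$ in the variables of all states. Along the path taken by any input, each value is an element of $\K$, whose evaluation at that input is the number computed. A value \emph{depends on} state $i$ if, in lowest terms, it involves a variable of $i$.

\begin{definition}[Width and pivoting algorithms]
An algorithm has \emph{width} $c\geqslant1$ if, for every $k$,
\begin{itemize}
\item[(i)] each word written in step $k$ depends on at most $c$ states outside $S_k$; and
\item[(ii)] each value whose sign is tested in step $k$ depends on at most $c+1$ states outside $S_{k-1}$.
\end{itemize}
A \emph{pivoting algorithm} is one of width $1$. An algorithm is \emph{exhaustive} if, for every $k$, the values of step $k$ include all rates $\lambda_i^{S_{k-1}}$ with $i\notin S_{k-1}$.
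\end{definition}

In the linear program of \cite{nm20}, the basis matrix of an active set $S$ depends only on the states in $S$. The tableau column and reduced costs for activating $i$ depend only on $S\cup\{i\}$. Thus a method that keeps such quantities for current or past bases, and compares them in pairs, is a pivoting algorithm. This includes the conventional-, reduced- and fast-pivoting algorithms of \cite{nm20}. The intermediate values of a fast matrix product are unrestricted, since they are neither retained nor tested.

The algorithms of \cite{am,ggk} keep quantities of the same kind, but rank states in increasing order. Interchanging the two actions of a classic project gives an indexable project with indices $-\lambda_i^*$. When run on such projects, they too are pivoting algorithms.

For the rest of this section, fix an algorithm of width $c$, assumed exhaustive if $c>1$.

\subsection{Projects with a Prescribed Ranking}

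Fix a positive stochastic matrix $\mathbf P^\circ$ whose off-diagonal entries are algebraically independent over $\Bbbk$. For an ordering $\sigma$ and $\boldsymbol\delta=(\delta_0,\dots,\delta_{n-1})$, let $I_\sigma(\boldsymbol\delta)$ be the input with matrix $\mathbf P^\circ$ and rewards
\begin{equation}\label{eq:r}
r_i=1-\sum_{s:\ i\notin S_s}\delta_s\,g_i^{S_s}.
\end{equation}
This is the greedy dual solution of \cite{bnm}, read as a formula for the rewards. Put $\mu_k\triangleq1-\delta_0-\dots-\delta_k$.

\begin{lemma}\label{l:order}
On input $I_\sigma(\boldsymbol\delta)$, for $0\leqslant k<n$ and $i\notin S_k$,
\begin{equation}\label{eq:tie}
f_i^{S_k}-\mu_k\,g_i^{S_k}=-\sum_{s>k:\ i\notin S_s}\delta_s\,g_i^{S_s}.
\end{equation}
If all $\delta_s$ are positive, then $\sigma$ is the only ranking.
\end{lemma}
\begin{proof}
For $k=0$ this is \eqref{eq:r}, since $g_i^\emptyset=1$. Assume it for $k$. The right side vanishes for $i=j_{k+1}$, so $\mathbf F^{S_k}-\mu_k\mathbf G^{S_k}$ also solves the evaluation equations of $S_{k+1}$ at price $\mu_k$. Hence $f_i^{S_{k+1}}-\mu_kg_i^{S_{k+1}}=f_i^{S_k}-\mu_kg_i^{S_k}$ for $i\notin S_{k+1}$. Adding $\delta_{k+1}g_i^{S_{k+1}}$ gives the identity for $k+1$. For positive $\boldsymbol\delta$, the right side of \eqref{eq:tie} is negative unless $i=j_{k+1}$, so \eqref{eq:greedy} forces the ordering $\sigma$.
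\end{proof}

Say that a property holds \emph{for steep} $\boldsymbol\delta$ if it holds whenever $\delta_0>0$ is small enough, $\delta_1>0$ is small enough given $\delta_0$, and so on. Finitely many such properties hold simultaneously for steep $\boldsymbol\delta$. A nonzero real polynomial has a constant nonzero sign for steep $\boldsymbol\delta$: expand it in powers of the last variable and apply induction to the lowest nonzero coefficient. If the polynomial stays nonzero when all variables after $\delta_s$ are set to zero, the same argument shows that this truncation does not change its sign.

Since the tree is finite, the inputs $I_\sigma(\boldsymbol\delta)$ with steep $\boldsymbol\delta$ all follow one path, which we call the \emph{run of $\sigma$}. By Lemma~\ref{l:order}, it announces $\sigma$. The next result limits how far ahead its tests can see.

\begin{lemma}\label{l:blind}
\mbox{}
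\begin{itemize}
\item[\textup{(a)}] Let $k\geqslant0$, $h\geqslant1$ and $k+h\leqslant n$. Let $\varphi\in\K$ be nonzero and depend on at most $h$ states outside $S_k$. Then its numerator and denominator, evaluated at $I_\sigma(\delta_0,\dots,\delta_{k+h-1},0,\dots,0)$, are nonzero polynomials in $\delta_0,\dots,\delta_{k+h-1}$.
\item[\textup{(b)}] If $k\geqslant1$ and $t=k+c-1<n$, then the run of $\sigma$ up to the end of step $k$ is determined by $j_1,\dots,j_t$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Put $q=k+h-1$, and choose a set $T\supseteq S_k$ of $q+1$ states containing all those on which $\varphi$ depends. By the choice of $\mathbf P^\circ$, it suffices to show that the affine map $(\delta_0,\dots,\delta_q)\mapsto(r_i)_{i\in T}$ is invertible when the transition probabilities are indeterminates. Up to sign, its matrix has rows $(g_i^{S_s}1_{\{i\notin S_s\}})_{s=0}^q$ for $i\in T$.

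The row of a state $j_a$ with $a\leqslant q$ has its last nonzero entry in column $a-1$. These rows are therefore independent, and they involve only variables of states in $S_q$. Add the rows of the states $i\in T\setminus S_q$ one at a time. By \eqref{eq:fg}, such a row equals
\[
\mathbf u_0+\sum_{a=1}^q p_{ij_a}\mathbf u_a,\qquad \mathbf u_0=\mathbf 1,\quad \mathbf u_a=(\beta G_{j_a}^{S_s})_{s=0}^q .
\]
The first nonzero entry of $\mathbf u_a$ is in column $a$, so $\mathbf u_0,\dots,\mathbf u_q$ form a basis. Neither these vectors nor the earlier rows involve the variables of $i$. Choose a nonzero linear functional, free of those variables, that annihilates the earlier rows. If it annihilated the new row, it would annihilate every $\mathbf u_a$, which is impossible. So the new row is independent of the earlier ones.

(b) A value tested in steps $1,\dots,k$ depends on at most $c+1$ states outside $S_{k-1}$. If it is nonzero, part (a) shows that its sign on the run is unchanged by setting $\delta_s=0$ for $s>t$. After this truncation, \eqref{eq:r} involves only $S_0,\dots,S_t$. Now use induction along the path.
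\end{proof}

\subsection{The Words Needed to Certify a Pivot}

Let $k\geqslant1$ and $t=k+c-1\leqslant n-3$. Let $\W(\sigma)$ be the set of words that, on the run of $\sigma$, are in memory at the end of step $k$ and are read during steps $k+1,\dots,t+2$. For a given state $i\notin S_t$, write $\nabla$ for the gradient with respect to $\mathbf y\triangleq(p_{il})_{l\in S_t}$.

\begin{lemma}\label{l:read}
For every $i\notin S_{t+1}$, the vector $\nabla\lambda_i^{S_{t+1}}$ is a $\K$-linear combination of the gradients of those words in $\W(\sigma)$ that depend on $i$.
\end{lemma}
\begin{proof}
Write $\ell_i=\lambda_i^{S_{t+1}}$. Words that do not depend on $i$ have zero gradient. If the algorithm is exhaustive, then $\ell_i$ is a rational function of the words in $\W(\sigma)$, and the chain rule gives the claim.

Otherwise $c=1$ and $t=k$. Suppose the claim fails. We will change $\ell_i$ without the algorithm noticing. Among the words in $\W(\sigma)$ that depend on $i$, choose $w_1,\dots,w_q$ whose gradients form a basis for the span of all their gradients. The Jacobian of $(w_1,\dots,w_q,\ell_i)$ with respect to $\mathbf y$ then has a nonzero minor $J$ of order $q+1$. Since $c=1$, each of $J$, $\ell_i$ and the words in $\W(\sigma)$ depends on at most one state outside $S_{t+1}$.

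Let $z=I_\sigma(\delta_0,\dots,\delta_{t+1},0,\dots,0)$ with $\delta_0,\dots,\delta_{t+1}$ steep. By Lemma~\ref{l:blind}(a), all these functions are regular at $z$, and $J(z)\neq0$. By the same lemma, every nonzero value tested in steps $1,\dots,k$ is regular and nonzero at $z$, with the sign it has on the run of $\sigma$. Hence all inputs near $z$ follow that run through step $k$. Letting the remaining $\delta_s$ tend to zero steeply, we also obtain inputs $z_\nu\to z$ that follow the entire run.

Choose $i'\notin S_{t+1}\cup\{i\}$, taking $i'=j_{t+2}$ if $i\neq j_{t+2}$. By \eqref{eq:tie}, $\ell_i(z)=\ell_{i'}(z)=\mu_{t+1}$. By the inverse function theorem, replacing the $q+1$ variables of the minor $J$ by $w_1,\dots,w_q,\ell_i$ gives local coordinates near $z$. For large $\nu$, obtain $z_\nu'$ from $z_\nu$ by moving only the coordinate $\ell_i$, to the value
\[
\ell_{i'}(z_\nu)+1/\nu\ \text{ if }i\neq j_{t+2},\qquad
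\ell_{i'}(z_\nu)-1/\nu\ \text{ if }i=j_{t+2}.
\]
Then $z'_\nu\to z$. During this move only $\mathbf y$ varies, so $\ell_{i'}$ and the words not depending on $i$ stay constant. So do $w_1,\dots,w_q$. The other words in $\W(\sigma)$ also stay constant, since near $z$ their gradients lie in the span of the independent vectors $\nabla w_1,\dots,\nabla w_q$.

Thus, for large $\nu$, the input $z'_\nu$ follows the run of $\sigma$ through step $k$, and then reads the same numbers as $z_\nu$ through step $t+2$. The algorithm announces $j_1,\dots,j_{t+2}$. But $j_{t+2}$ does not maximize $\lambda^{S_{t+1}}_\cdot$ at $z'_\nu$, contrary to \eqref{eq:greedy}.
\end{proof}

\subsection{A Dimension Count}

The memory at the end of step $k$ must serve every possible choice of $j_{t+1}$. We show that it can do so with few reads only if many words depend on recently ranked states. For $w\in\K$, let $\tau_t(w)$ be the largest $a\leqslant t$ such that $w$ depends on $j_a$, or $0$ if there is none.

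\begin{lemma}\label{l:dim}
Let $1\leqslant b\leqslant t$, $m=n-t$, $S=S_t$ and $i\notin S$, and let $\mathcal D\subset\K$ be finite. Suppose that, for each $j\notin S\cup\{i\}$, the vector $\nabla\lambda_i^{S\cup\{j\}}$ is a $\K$-linear combination of the gradients of $s_j$ members of $\mathcal D$. Then
\[
(m-1)(b-2)\leqslant\sum_j s_j+\sum_{w\in\mathcal D}(\tau_t(w)-t+b)_+ .
\]
\end{lemma}
\begin{proof}
Let $\mathbf B=\mathbf I-\beta\mathbf P_{SS}$. Given $j$, put $S'=S\cup\{j\}$, $\lambda=\lambda_i^{S'}$ and $\mathbf v=\mathbf F^{S'}-\lambda\mathbf G^{S'}$. From \eqref{eq:fg} and the evaluation equations of $S'$,
\[
\nabla\lambda=\beta\,\mathbf v_S/g_i^{S'},\qquad
(\mathbf B\mathbf v_S)_l=r_l-\lambda+\beta p_{lj}v_j\quad(l\in S).
\]
Here $v_j\neq0$, because $\lambda$ involves $r_i$, whereas $F_j^{S'}$ and $G_j^{S'}\neq0$ do not. Solving for $p_{lj}$ and using the hypothesis gives
\begin{equation}\label{eq:recover}
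p_{lj}=\alpha_j+\alpha_j'r_l+\sum_{w\in\mathcal D}\alpha_{jw}\,(\mathbf B\nabla w)_l,\qquad l\in S.
\end{equation}
The coefficients lie in $\K$ and are the same for all $l$. For each $j$, at most $s_j+2$ of them are nonzero.

Let $A=\{j_{t-b+1},\dots,j_t\}$. Let $\K_0$ be generated over $\Bbbk$ by all rewards, the variables of all states outside $A$, and the entries $p_{ll'}$ with $l\in A$ and $l'\in S$. In each row of $\mathbf P$, the entries outside column $i$ are free coordinates. Hence the $p_{lj}$ with $l\in A$ and $j\notin S\cup\{i\}$ are algebraically independent over $\K_0$ and generate $\K$. So $\K$ has transcendence degree $b(m-1)$ over $\K_0$.

Form a field $\mathbb L$ by adjoining to $\K_0$ all coefficients in \eqref{eq:recover}, together with the elements $(\mathbf B\nabla w)_{j_a}$ for $w\in\mathcal D$ and $t-b<a\leqslant\tau_t(w)$. This adjoins at most
\[
\sum_j(s_j+2)+\sum_{w\in\mathcal D}(\tau_t(w)-t+b)_+
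\]
nonzero elements, so it suffices to prove that $\mathbb L=\K$.

We show by induction on $a=t-b+1,\dots,t$ that the variables of $j_a$ lie in $\mathbb L$. If $\tau_t(w)\geqslant a$, then $(\mathbf B\nabla w)_{j_a}$ was adjoined. If $\tau_t(w)<a$, then $w$ and its derivatives involve only states in $S_{a-1}\cup(\N\setminus S)$, whose variables already lie in $\mathbb L$. Row $j_a$ of $\mathbf B$ lies in $\K_0$, so again $(\mathbf B\nabla w)_{j_a}\in\mathbb L$. Now \eqref{eq:recover} gives $p_{j_aj}\in\mathbb L$ for all $j\notin S\cup\{i\}$, and the row sum gives $p_{j_ai}\in\mathbb L$.
\end{proof}

\section{An $\Omega(n^{5/2})$ Lower Bound for Pivoting Algorithms}\label{s:ops}

We now average the preceding inequality over all orderings.

\begin{theorem}\label{th:ops}
Fix $\beta\in(0,1)$ and let $1\leqslant c=o(n)$. An algorithm of width $c$, assumed exhaustive if $c>1$, has worst-case cost at least
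\[
\Big(\frac45-o(1)\Big)\frac{n^{5/2}}{c(c+1)}.
\]
In particular, every pivoting algorithm performs $\Omega(n^{5/2})$ arithmetic operations and comparisons on some classic $n$-state project.
\end{theorem}
\begin{proof}
Fix $\varepsilon\in(0,1/2)$ and let $n$ be large. For integers $t\in[\varepsilon n,(1-\varepsilon)n]$, put $k=t-c+1\geqslant1$, $m_t=n-t$ and $b_t=\lfloor2\sqrt{m_t}\rfloor\leqslant t$. On the run of $\sigma$, let $X_t$ be the number of reads in steps $k+1,\dots,t+2$, and let $\mathcal M_t$ be the set of words in memory at the end of step $k$. Let $e_t(w)$ be the number of states outside $S_t$ on which $w$ depends, so that $e_t(w)\leqslant c$ for $w\in\mathcal M_t$. Define
\[
Z_t\triangleq\frac1{m_t}\sum_{w\in\mathcal M_t}e_t(w)\,(\tau_t(w)-t+b_t)_+ .
\]

Fix $j_1,\dots,j_t$. By Lemma~\ref{l:blind}(b), this fixes $\mathcal M_t$ and $Z_t$. For each $j\notin S_t$, choose an ordering $\sigma_j$ that minimizes $X_t$ among those beginning with $j_1,\dots,j_t,j$. For each $i\notin S_t$, apply Lemma~\ref{l:dim} with $\mathcal D$ the set of words in $\mathcal M_t$ that depend on $i$. By Lemma~\ref{l:read}, we may take $s_j=|\mathcal D\cap\W(\sigma_j)|$. Summing over $i$ and dividing by $m_t$ gives
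\[
(m_t-1)(b_t-2)\leqslant\frac c{m_t}\sum_{j\notin S_t}X_t(\sigma_j)+Z_t .
\]
For uniformly random $\sigma$, it follows that
\begin{equation}\label{eq:key}
\sum_t(m_t-1)(b_t-2)\leqslant\Ex\Big[c\sum_tX_t+\sum_tZ_t\Big].
\end{equation}

We bound the bracket on each run. A read is counted in at most $c+1$ of the $X_t$, and so contributes at most $c(c+1)$. An input word contributes nothing to $Z_t$: it depends on a single state, so either $e_t(w)=0$ or $\tau_t(w)=0$, and $b_t\leqslant t$.

Consider a written word $w$. As $t$ grows, $\tau_t(w)$ changes only when $e_t(w)$ drops. For each $e\in\{1,\dots,c\}$, the times $t$ with $e_t(w)=e$ therefore share one value $\tau=\tau_t(w)\leqslant t$. Only times with $t-\tau<2\sqrt n$ contribute. For these, $m_t=(1-o(1))(n-\tau)$ and $b_t\leqslant2\sqrt{n-\tau}$. Their total contribution to $\sum_tZ_t$ is at most
\[
\frac{(1+o(1))\,e}{n-\tau}\sum_{a\geqslant0}\big(2\sqrt{n-\tau}-a\big)_+=(2+o(1))\,e,
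\]
uniformly in $w$ and $\sigma$. Summing over $e$, each write contributes at most $(1+o(1))c(c+1)$.

The right side of \eqref{eq:key} is thus at most $(1+o(1))c(c+1)$ times the mean cost. The left side equals $\frac45\big((1-\varepsilon)^{5/2}-\varepsilon^{5/2}+o(1)\big)n^{5/2}$. Let $\varepsilon\to0$. The last assertion follows because the cost is at most three times the operation count.
\end{proof}

\subsection{Attaining the Bound}

The delayed updates of \cite{sank,ggk} show that Theorem~\ref{th:ops} gives the right order for the cost.

\begin{proposition}\label{pr:cost}
There is an exhaustive pivoting algorithm of cost $O(n^{5/2})$.
\end{proposition}
\begin{proof}
Let $\mathbf C^S$ be the Schur complement of the $S\times S$ block in $\mathbf I-\beta\mathbf P$. Up to transposition and scaling, it is the matrix in the minimal tableau of \cite{nm20}. Its row $i$ depends only on $S\cup\{i\}$. For $T$ disjoint from $S$ and $i\notin S\cup T$, block elimination gives
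\begin{equation}\label{eq:block}
f_i^{S\cup T}=f_i^S-\mathbf C^S_{iT}(\mathbf C^S_{TT})^{-1}\mathbf f^S_T,
\end{equation}
and likewise for $g$ and for the columns of $\mathbf C$. Group the steps into blocks of $\lceil\sqrt n\rceil$. Keep $\mathbf C^S,\mathbf f^S,\mathbf g^S$ for the set $S$ ranked before the current block, and let $T$ be the set ranked since. By \eqref{eq:block}, a step obtains all rates from $O(n^{3/2})$ words, and then applies \eqref{eq:greedy}. The last step of each block renews the stored arrays at cost $O(n^2)$.
\end{proof}

By contrast, suppose the ranking is given. One can then process its first half recursively, apply \eqref{eq:block} once, and process its second half recursively. This again retains only tableau entries and marginal metrics, yet yields all indices in $O(n^{2.372})$ operations \cite{bh,omega}.

\section{A Lower Bound on the Number of Sequential Steps}\label{s:steps}

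\subsection{A Project with the Most Priority Reversals}

Let $r_1=x$ vary while all other data stay fixed. For states $i\neq j$, put $D(x)\triangleq\lambda_i^*(x)-\lambda_j^*(x)$. Their number of \emph{reversals} is the largest $q$ for which $D$ takes nonzero values of alternating sign at some points $x_0<\dots<x_q$. Every index is convex and nondecreasing in $x$, so at a fixed price the set $\{l:\lambda_l^*>\lambda\}$ changes at most $n$ times. The ranking can change far more often.

\begin{lemma}\label{l:net}
Let $a_{ij}\geqslant0$ for $j<i$, with $\sum_{j<i}a_{ij}\leqslant\beta$. There is a lower triangular stochastic matrix $\mathbf P$ such that, for all $\mathbf r$ and $\lambda$, the numbers defined by
\begin{equation}\label{eq:net}
U_i=r_i-\lambda+\sum_{j<i}a_{ij}(U_j)_+
\end{equation}
satisfy $\sgn U_i=\sgn(\lambda_i^*-\lambda)$.
\end{lemma}
\begin{proof}
Recursively set $p_{ij}=a_{ij}(1-\beta p_{jj})/\beta$ for $j<i$, and $p_{ii}=1-\sum_{j<i}p_{ij}\geqslant0$. Put $V_i=(U_i)_+/(1-\beta p_{ii})$. The second term in \eqref{eq:dp} is then $U_i+\beta p_{ii}V_i$. If $U_i>0$, it equals $V_i>\beta V_i$. If $U_i\leqslant0$, it equals $U_i$, while $V_i=0$. So $\mathbf V$ solves \eqref{eq:dp}, and the signs agree.
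\end{proof}

\begin{theorem}\label{th:rev}
For every $\beta\in(0,1)$ and $n\geqslant3$, the largest number of reversals between two states of a classic $n$-state project, as one reward varies, is exactly $2^{n-3}$.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $\eta=\beta/(2n)$ and $\Gamma_s=(9/\eta)^{n-1-s}$. Define functions of $(x,\lambda)$ by
\[
U_1=x-\lambda,\qquad U_2=-\lambda+2\eta(U_1)_+-4\Gamma_2,\qquad Y_2=-\lambda,
\]
then, for $s=2,\dots,n-2$,
\begin{equation}\label{eq:fold}
U_{s+1}=Y_s+2\eta(U_s)_+-4\Gamma_{s+1},\qquad Y_{s+1}=\frac{Y_s+\eta U_s}{1+\eta},
\end{equation}
and finally $U_n=Y_{n-1}$. By induction, each $U_s$ and $Y_s$ with $s\geqslant2$ equals a constant, minus $\lambda$, plus a nonnegative combination of the $(U_j)_+$ with $j<s$. The total weight of this combination is at most $2\eta(s-1)\leqslant\beta$. So the $U_i$ have the form \eqref{eq:net}, and Lemma~\ref{l:net} gives a project in which only $r_1=x$ varies. We take $D=\lambda^*_{n-1}-\lambda^*_n$.

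Each map \eqref{eq:fold} folds the plane in two, because
\[
\eta|U_s|=U_{s+1}+4\Gamma_{s+1}-(1+\eta)Y_{s+1}.
\]
To unfold it, choose signs $\boldsymbol\epsilon=(\epsilon_2,\dots,\epsilon_{n-2})\in\{-1,1\}^{n-3}$ and $\zeta\in[-1,1]$. Start from $(u_{n-1},y_{n-1})=(\zeta,-\zeta)$ and, for $s=n-2,\dots,2$, set
\[
u_s=\frac{\epsilon_s}{\eta}\big[u_{s+1}+4\Gamma_{s+1}-(1+\eta)y_{s+1}\big],\qquad
y_s=(1+\eta)y_{s+1}-\eta u_s .
\]
If $|u_{s+1}|,|y_{s+1}|\leqslant\Gamma_{s+1}$, the bracket lies in $[\Gamma_{s+1},7\Gamma_{s+1}]$. Then $\sgn u_s=\epsilon_s$ and $|u_s|,|y_s|\leqslant\Gamma_s$. By induction this holds for all $s$, and the pairs $(u_s,y_s)$ satisfy \eqref{eq:fold}. Put
\[
\lambda=-y_2,\qquad x=x_{\boldsymbol\epsilon}(\zeta)\triangleq\lambda+\frac{u_2-y_2+4\Gamma_2}{2\eta}>\lambda .
\]
At this point $(U_2,Y_2)=(u_2,y_2)$, and hence $U_{n-1}=\zeta$ and $U_n=-\zeta$. By Lemma~\ref{l:net},
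\[
\sgn D(x_{\boldsymbol\epsilon}(\zeta))=\sgn\zeta .
\]
The function $x_{\boldsymbol\epsilon}$ is affine, and this identity shows that it is not constant. So $D$ changes sign at $x_{\boldsymbol\epsilon}(0)$. These $2^{n-3}$ points are distinct. Indeed, $x=x_{\boldsymbol\epsilon}(0)$ determines $\lambda=\lambda_n^*(x)$, and with it all the signs $\epsilon_s=\sgn U_s(x,\lambda)$.

\emph{Upper bound.} Take any classic project and states $i\neq j$. To a zero $x$ of $D$, attach the common index $\lambda$ and the set $S=\{l:\lambda_l^*(x)>\lambda\}\subseteq\N\setminus\{i,j\}$. Then \eqref{eq:opt} holds, with equality for $i$ and $j$. For fixed $S$, these conditions are linear in $(x,\lambda)$ and imply $D(x)=0$. Hence $D$ vanishes between any two zeros with the same $S$.

Suppose that $D$ alternates at $x_0<\dots<x_q$, and choose a zero in each of the $q$ gaps. Their sets $S$ are distinct. If $1\notin\{i,j\}$, each of them contains state $1$. Otherwise the conditions would persist as $x$ decreases with $\lambda$ fixed, giving $D(x_0)=0$. Thus $q\leqslant2^{n-3}$.

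If instead $i=1$, decreasing $x$ from a zero keeps $S$ optimal and $j$ indifferent at price $\lambda$, and makes state $1$ strictly passive. So $D<0$ to the left of every zero, and $q\leqslant1$. The case $j=1$ is symmetric.
\end{proof}

For rational $\beta$, the matrix just constructed is rational and has bit length polynomial in $n$. This is clear for the weights $a_{ij}$, and the numbers $\theta_i=1-\beta p_{ii}$ solve the triangular system $\theta_i=1-\beta+\sum_{j<i}a_{ij}\theta_j$.

\subsection{Rounds and Parallel Time}

Fix $\beta$ and $\mathbf P$, and regard $\mathbf r$ as the input. An \emph{$(L,d)$-tree} is a decision tree in which each node simultaneously tests the signs of at most $L$ real polynomials in $\mathbf r$ of degree at most $d$. Its leaves give the answer, and its depth is the number of \emph{rounds}. Choosing and evaluating the polynomials is free. Algorithm FP gives an $(n^2,1)$-tree with $n$ rounds, each comparing all current rates. One iteration of value or policy iteration, at polynomially many given prices, is also a single round with $d=1$.

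\begin{theorem}\label{th:rounds}
For every $\beta\in(0,1)$ and $n\geqslant3$, there is a transition matrix for which deciding whether $\lambda^*_{n-1}>\lambda^*_n$ obeys the following bounds.
\begin{itemize}
\item[\textup{(a)}] Every $(L,d)$-tree needs more than $(n-3)/\log_2(Ld+1)$ rounds.
\item[\textup{(b)}] Suppose that $L$ processors each perform one real arithmetic operation or comparison per time unit, with control and addressing determined by the outcomes of comparisons. Then the worst-case time $T$ satisfies $T(T+5)/2+T\log_2L>n-3$. In particular, $T\geqslant(\sqrt2-o(1))\sqrt n$ if $\log L=o(\sqrt n)$.
\end{itemize}
\end{theorem}
\begin{proof}
Restrict the input to the line of reward vectors constructed in Theorem~\ref{th:rev}.

(a) Consider an open interval of values of $x$ that reach the same node. The roots of those of its tests that do not vanish identically on the line cut the interval into at most $Ld+1$ open intervals, each sent to one child. After $R$ rounds there are fewer than $(Ld+1)^R$ cut points. Each of the $2^{n-3}$ points where $D$ changes sign must be among them.

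(b) On such an interval, a comparison at time $t$ tests a rational function of $x$ whose numerator and denominator have degree at most $2^t$. So the interval is cut into at most $2^{t+1}L+1\leqslant2^{t+2}L$ pieces. As in (a), $\prod_{t=1}^T2^{t+2}L>2^{n-3}$.
\end{proof}

To show that the logarithm in part (a) is needed, we use the following theorem of Kane, Lovett and Moran \cite{klm}. Say that a list of linear forms \emph{implies} a form $h$ at $\mathbf r$ if the signs at $\mathbf r$ of the listed forms and of their pairwise differences determine $\sgn h(\mathbf r)$. For $W\geqslant2$, there is $q=O(n\log W)$ with this property: at any $\mathbf r\in\mathbb R^n$, among any $q$ integer forms of $\ell_1$-norm at most $W$, one is implied by the others.

\begin{proposition}\label{pr:rounds}
If $\beta$ and $\mathbf P$ are rational with bit length $n^{O(1)}$, there is an $(n^{O(1)},1)$-tree that finds a ranking for every $\mathbf r\in\mathbb R^n$ in $O(n/\log n)$ rounds.
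\end{proposition}
\begin{proof}
Let $H$ consist of the linear forms $\lambda_i^S-\lambda_j^S$ in $\mathbf r$, for $i,j\notin S$, so that $|H|\leqslant n^22^n$. By \eqref{eq:greedy}, their signs determine a ranking. By Cramer's rule, they have positive multiples with integer coefficients of polynomial bit length. After this scaling, the quoted theorem applies with $q=n^{O(1)}$.

Let $H'\subseteq H$ be the forms whose signs are still unknown. Draw a sample of $2nq$ forms independently and uniformly from $H'$. In any list, fewer than $q$ entries fail to be implied by the rest. By symmetry, one further random form from $H'$ fails to be implied by the sample with probability less than $1/(2n)$. By Markov's inequality, for each $\mathbf r$, the sample implies all but at most $|H'|/n$ forms of $H'$ with probability at least $1/2$.

This event depends on $\mathbf r$ only through the signs of the forms in $H$ and of their differences. These are $2^{O(n)}$ linear forms in $n$ variables, and so have $2^{O(n^2)}$ sign patterns. By the union bound, there are $O(n^2)$ samples such that one of them succeeds for every $\mathbf r$. Test all their forms and differences in one round. Each round divides the number of unknown signs by at least $n$.
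\end{proof}

\section{Discussion}\label{s:disc}

The comparison with Gaussian elimination in \cite{nm20} accounts for evaluating the indices in a known order. Our results isolate the additional difficulty of finding that order. Moreover, Theorem~\ref{th:ops} counts memory accesses, which the experiments of \cite{nm20} identify as a major part of the running time. It would remain valid even if matrix products cost no more than reading their operands and writing their results.

The results have several limitations. Theorem~\ref{th:ops} is not a lower bound for all algorithms. It does not cover, for instance, bisection on the price with a general linear programming solver, which branches on numbers involving many unranked states. For pivoting algorithms the optimal cost is $\Theta(n^{5/2})$, but the optimal exponent of the operation count is only located between $2.5$ and $2.5286$. Proposition~\ref{pr:rounds} gives no efficient way of choosing the tests. Finally, both lower bounds require nearly equal indices to be told apart, so they do not limit approximate index computation.

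\section{Conclusions}\label{s:concl}

For exact deterministic computation, already on classic projects with a fixed discount factor, we have shown the following.
\begin{itemize}
\item[-] Every pivoting algorithm needs $\Omega(n^{5/2})$ operations, whatever the exponent of matrix multiplication.
\item[-] For $0<\varepsilon\leqslant1/2$, an exhaustive algorithm with $O(n^{5/2-\varepsilon})$ operations must have width $\Omega(n^{\varepsilon/2})$.
\item[-] Varying one reward can reverse the priority of two states $2^{n-3}$ times, and this is the maximum.
\item[-] With polynomially many sign tests of polynomial degree per round, the $n$-step loop cannot be shortened by more than a factor $O(\log n)$.
\end{itemize}

\begin{thebibliography}{99}
\bibitem{whittle} P. Whittle. Restless bandits: activity allocation in a changing world. \emph{J. Appl. Probab.} 25A (1988), 287--298.
\bibitem{gittins} J. C. Gittins. Bandit processes and dynamic allocation indices. \emph{J. Roy. Statist. Soc. B} 41 (1979), 148--177.
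\bibitem{nm20} J. Ni\~no-Mora. A fast-pivoting algorithm for Whittle's restless bandit index. \emph{Mathematics} 8 (2020), 2226. arXiv:2601.14819.
\bibitem{ggk} N. Gast, B. Gaujal and K. Khun. Testing indexability and computing Whittle and Gittins index in subcubic time. \emph{Math. Methods Oper. Res.} 97 (2023). arXiv:2203.05207.
\bibitem{bh} J. R. Bunch and J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. \emph{Math. Comp.} 28 (1974), 231--236.
\bibitem{omega} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. \emph{Proc. SODA}, 2025.
\bibitem{am} N. Akbarzadeh and A. Mahajan. Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. \emph{Adv. Appl. Probab.} 54 (2022). arXiv:2008.06111.
\bibitem{vwb} P. Varaiya, J. Walrand and C. Buyukkoc. Extensions of the multiarmed bandit problem: the discounted case. \emph{IEEE Trans. Automat. Control} 30 (1985), 426--439.
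\bibitem{bnm} D. Bertsimas and J. Ni\~no-Mora. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. \emph{Math. Oper. Res.} 21 (1996), 257--306.
\bibitem{nm07} J. Ni\~no-Mora. A $(2/3)n^3$ fast-pivoting algorithm for the Gittins index and optimal stopping of a Markov chain. \emph{INFORMS J. Comput.} 19 (2007), 596--606.
\bibitem{sank} P. Sankowski. Dynamic transitive closure via dynamic matrix inverse. \emph{Proc. FOCS}, 2004.
\bibitem{bns} J. van den Brand, D. Nanongkai and T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. \emph{Proc. FOCS}, 2019. arXiv:1905.05067.
\bibitem{avw} J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{pat} M. P\u{a}tra\c{s}cu. Towards polynomial lower bounds for dynamic problems. \emph{Proc. STOC}, 2010.
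\bibitem{bcs} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{val} L. G. Valiant. Graph-theoretic arguments in low-level complexity. \emph{Proc. MFCS}, 1977.
\bibitem{hk} J.-W. Hong and H. T. Kung. I/O complexity: the red-blue pebble game. \emph{Proc. STOC}, 1981.
\bibitem{bdhs} G. Ballard, J. Demmel, O. Holtz and O. Schwartz. Minimizing communication in numerical linear algebra. \emph{SIAM J. Matrix Anal. Appl.} 32 (2011), 866--901.
\bibitem{pt} C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.} 12 (1987), 441--450.
\bibitem{mul} K. Mulmuley. Lower bounds in a parallel model without bit operations. \emph{SIAM J. Comput.} 28 (1999), 1460--1509.
\bibitem{murty} K. G. Murty. Computational complexity of parametric linear programming. \emph{Math. Program.} 19 (1980), 213--219.
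\bibitem{tel} M. Telgarsky. Benefits of depth in neural networks. \emph{Proc. COLT}, 2016.
\bibitem{klm} D. M. Kane, S. Lovett and S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. \emph{J. ACM} 66 (2019), Article 16.
\end{thebibliography}

\end{document}
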